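# The best quantile in least quantile of squares regression: exact rates and a threshold at three parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least median of squares regression converges at the slow rate $n^{-1/3}$. We determine how much is gained by computing the least quantile of squares fits for all quantiles and selecting one of them. The model has a fixed number $p\ge2$ of parameters, i.i.d. bounded regressors in general position, and independent errors with a smooth, symmetric, strictly unimodal density.

Over any fixed interval of quantiles bounded away from 0 and 1, the error of the best fit is of exact order $n^{-p/(3p-3)}$. For $p=2$ a data-driven quantile reproduces any $\sqrt n$-consistent estimator to first order, so full efficiency is possible. For $p=3$ the rate $n^{-1/2}$ is attainable, but asymptotic linearity is not. For $p\ge4$ not even an oracle attains this rate. Under normal errors the two impossibility results extend up to the quantile 1, and the minimum scale rule of Carrizosa and Plastria has error of exact order $(\log n)^{-1/2}$.

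*Keywords:* Least median of squares regression; Robust regression; Choice of quantile; Cube root asymptotics; Asymptotic efficiency

## 1. Introduction

Consider observations $y_i=x_i^\top\theta_0+e_i$, $i=1,\dots,n$, with $\theta_0\in\mathbb R^p$. An intercept counts as a parameter, so a regression line has $p=2$. For $p<m\le n$, let $\hat\theta_m$ minimize the $m$-th smallest of the numbers $|y_i-x_i^\top\theta|$, and let $\hat r_m$ be the minimum. This is the least quantile of squares estimator (Rousseeuw and Leroy, 1987), or *$m/n$-minquantile fit*. For $m\approx n/2$ it is the least median of squares estimator of Rousseeuw (1984).

These fits resist outliers and have a minimax bias property (Yohai and Zamar, 1993). Their weakness is precision: least median of squares converges at the rate $n^{-1/3}$ (Davies, 1990; Kim and Pollard, 1990), and a reweighted least squares step inherits this rate (He and Portnoy, 1992). The usual remedies replace the estimator by a different one; see Yohai (1987), Gervini and Yohai (2002) and Jun, Pinkse and Wan (2011).

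Carrizosa and Plastria (1995) computed the minquantile lines for all $m$ in one sweep, and proposed to let the data choose $m$ by minimizing an estimate of scale. Their proposal raises three questions:

(a) How accurate is the best of all the minquantile fits?

(b) Can a data-driven quantile give $\sqrt n$-consistency, or even efficiency?

(c) What does the minimum scale rule achieve?

We know of no earlier answer to these questions, and we settle them under assumptions (A1) and (A2) below. Section 3 shows that the answer to (a) is $n^{-p/(3p-3)}$, for quantiles bounded away from 0 and 1. Section 4 shows that the answer to (b) changes at $p=3$. In particular, there is a fully efficient choice of minquantile *line* whose breakdown point tends to $1/2$. Section 5 answers (c) for normal errors.

## 2. Minquantile fits and slabs

Throughout, $p\ge2$ is fixed and the $(x_i,e_i)$ are independent copies of a pair $(x,e)$ such that:

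**(A1)** $|x|\le K$, and $\mathbb P(x^\top u=0)=0$ for every $u\ne0$.

**(A2)** $e$ is independent of $x$ and has an even, twice continuously differentiable density $f$, with $f'<0$ on $(0,\infty)$.

For instance, (A1) holds if $x=(1,z)$ with $z$ bounded and absolutely continuous. By equivariance we take $\theta_0=0$ in all lemmas and proofs.

Put $h=n^{-1/3}$ and $G(r)=\mathbb P(|e|\le r)$. Fix $0<\alpha<\beta<1$ and a compact interval $R\subset(0,\infty)$ whose interior contains $G^{-1}([\alpha,\beta])$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta,R$ and the law of $(x,e)$, and $n$ is always large. We write $X_n\asymp_P a_n$ if both $X_n/a_n$ and $a_n/X_n$ are $O_P(1)$.

Let $\Pi$ be the counting measure of the points $(x_i,e_i)$, and $\mu=\mathbb E\Pi$. In the *Poisson model*, $\Pi$ is instead a Poisson process with intensity $\mu$.

**Definition 1.** The *slab* with centre $\theta$ and half-width $r$ is
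$$S(\theta,r)=\{(x,e):|e-x^\top\theta|\le r\}.$$
We write $N(\theta,r)=\Pi(S(\theta,r))$, $\bar N(\theta,r)=\mu(S(\theta,r))$ and $m(r)=\max_\theta N(\theta,r)$. The *box* and the *band* of size $s$ at $(t,r)$ are
$$B(t,r,s)=\{(\theta,r'):|\theta-t|\le s,\ |r'-r|\le s\},$$
$$A(t,r,s)=\{(x,e):\big||e-x^\top t|-r\big|\le(K+1)s\}.$$

Two slabs with parameters in $B(t,r,s)$ coincide outside $A(t,r,s)$. Hence the difference of their counts is determined by the points in that band. Also $\mu(A(t,r,s))\le Cns$.

We collect some standard facts. By (A1) and compactness, there is $c_0>0$ such that
$$\mathbb P(|x^\top u|\ge c_0)\ge c_0\qquad(|u|=1).\tag{1}$$
The even function $a\mapsto\mathbb P(|e-a|\le r)$ has derivative $f(r+a)-f(r-a)$, which is negative for $a>0$ and equivalent to $2f'(r)a$ at $0$. Thus $\bar N(\theta,r)\le\bar N(0,r)=nG(r)$ for all $r$. Uniformly for $r$ in compact subsets of $(0,\infty)$,
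$$\bar N(0,r)-\bar N(\theta,r)\ge cn\min(|\theta|^2,1),\qquad |\nabla_\theta\bar N(\theta,r)|\le Cn|\theta|.\tag{2}$$

Let $\mathcal S$ be the Vapnik–Chervonenkis (VC) class of Boolean combinations of at most six half-spaces of $\mathbb R^{p+1}$. For $k$ independent points with any common law $Q$,
$$\mathbb P\Big(\sup_{S\in\mathcal S}|\#\{\text{points in }S\}-kQ(S)|>u\sqrt k\Big)\le Ce^{-u^2}\tag{3}$$
(van der Vaart and Wellner, 1996, Theorem 2.14.9). Put
$$D(A)=\sup_{S\in\mathcal S}|\Pi(S\cap A)-\mu(S\cap A)|.$$
Apply Bernstein's inequality to $\Pi(A)$, and then (3) conditionally on $\Pi(A)$. This gives, in both models and whenever $\mu(A)\le C\gamma$,
$$\mathbb P\big(D(A)>u\sqrt\gamma\big)\le C\exp\{-c\min(u^2,u\sqrt\gamma)\}.\tag{4}$$
In particular,
$$\sup_r|m(r)-nG(r)|\le D(\mathbb R^{p+1})=O_P(\sqrt n).\tag{5}$$

Finally, if an event $E$ is determined by the points with $|e|\ge a$, for a fixed $a>0$, then
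$$\mathbb P_{\rm sample}(E)\le C_a\,\mathbb P_{\rm Poisson}(E).\tag{6}$$
Indeed, the sample is the Poisson process conditioned to have $n$ points. This condition has probability at least $cn^{-1/2}$, and probability at most $C_an^{-1/2}$ given the points with $|e|\ge a$.

**Lemma 1.** *Almost surely, in both models, the following holds for every $m$ between $p+1$ and the number of points. The fit $\hat\theta_m$ is unique, at least $p+1$ points lie on the boundary of $S(\hat\theta_m,\hat r_m)$, and $N(\hat\theta_m,\hat r_m)=m(\hat r_m)=m$.*

**Proof.** Almost surely any $p$ of the $x_i$ are linearly independent. The minimax fit to a set of more than $p$ points is then unique, and it is the minimax fit, with the same half-width, to a subset $J$ of $p+1$ of them (Cheney, 1966, Chapter 2). On $J$ all absolute residuals equal $|\sum_J\lambda_ie_i|/\sum_J|\lambda_i|$, where $\sum_J\lambda_ix_i=0$ and no $\lambda_i$ vanishes. These numbers are almost surely distinct for distinct $J$.

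An optimal slab is a minimax fit to any $m$ of its points. Hence $\hat r_m$ identifies $J$ and $\hat\theta_m$, and any $m$ points in a slab of half-width $\hat r_m$ include $J$. Such a slab cannot contain $m+1$ points, since we could then choose $m$ of them omitting a member of $J$. □

**Lemma 2.** *For $r\in R$ and $1\le T\le3\log n$, let $\Omega(r,T)$ be the event that every $(\theta,r')$ with $0\le r'\le r$ and $N(\theta,r')\ge N(0,r)$ lies in $B(0,r,Th)$. In both models, $\mathbb P(\Omega(r,T)^c)\le Ce^{-cT^3}$.*

**Proof.** Consider such a pair outside the box. If $r'<r-h$ or $|\theta|>1$, then $\bar N(\theta,r')\le\bar N(0,r)-cnh$, so $D(\mathbb R^{p+1})\ge cnh$. By (4) this has probability at most $C\exp(-cn^{1/3})$.

Otherwise $\rho/2<|\theta|\le\rho$ for some $\rho=2^jTh<2$ with $j\ge1$. Since $N(\theta,r)\ge N(0,r)$, (2) forces $D(A(0,r,\rho))\ge cn\rho^2$. By (4) this has probability at most $Ce^{-cn\rho^3}=C\exp(-c8^jT^3)$. Sum over $j$. □

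On $\Omega(r,T)$ we have $m(r)\ge N(0,r)>p$, because any $p$ points lie in a slab of half-width zero.

For an event $E$ and $v\in\mathbb R^p$, let $E^v$ be the event that the shifted points $(x_i,e_i-x_i^\top v)$ satisfy $E$. If $E$ is a statement about the counts $N(\theta,r')$, then $E^v$ is the same statement about the counts $N(\theta+v,r')$.

**Lemma 3.** *In the Poisson model, fix $M\ge1$, and let $r\in R$ and $1\le T\le3\log n$. There is a random variable $Y\ge0$, with $\mathbb Ee^{2Y}\le e^{C_MT}$, having the following property. Let $E$ be determined by the points in $A(0,r,Th)$, let $0<a\le Mh$, and let $X$ be the fraction, by volume, of the ball $|v|\le a$ on which $E^v$ occurs. Then*
$$\mathbb E(e^{-Y}X)\le\mathbb P(E)\le\mathbb E(e^YX).$$

**Proof.** For $|v|\le Mh$ the event $E^v$ is determined by the points in $A'=A(0,r,(T+M)h)$. Its probability is $\mathbb P(E)$ when the true parameter is $v$. Thus $\mathbb P(E)=\mathbb E(L_v1_{E^v})$, where
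$$\log L_v=\int_{A'}\log\frac{f(e-x^\top v)}{f(e)}\,d\Pi-\int_{A'}\Big(\frac{f(e-x^\top v)}{f(e)}-1\Big)d\mu .$$
Let $\xi=\int_{A'}x\,(f'/f)(e)\,d(\Pi-\mu)$. Taylor's formula gives
$$|\log L_v|\le Y:=Mh\sum_{j=1}^p|\xi_j|+C_Mh^2\big(\Pi(A')+\mu(A')\big).$$
Now $h^2\mu(A')\le C_MT$. Apart from a constant of this order, $2Y$ is the maximum of $2^p$ variables $\int_{A'}\zeta\,d(\Pi-\mu)$ with $|\zeta|\le C_Mh$. Each has exponential moment $\exp\int_{A'}(e^\zeta-1-\zeta)\,d\mu\le e^{C_MT}$. Finally, average the identity $\mathbb P(E)=\mathbb E(L_v1_{E^v})$ over $|v|\le a$. □

## 3. The rate of the best minquantile fit

We estimate, up to constant factors, the probability that a maximizer of $N(\cdot,r)$ falls in a ball much smaller than $h$. Comparing such an event with its translates is an idea that Molchan (1999) used to find persistence exponents of fractional Brownian fields. Here we also need to let the half-width vary, and any logarithmic loss would leave the case $p=3$ undecided. Probabilities in Lemmas 4–6 refer to the Poisson model.

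**Definition 2.** $F(t,r,\ell,s)$ is the event that some $(\theta^*,r^*)\in B(t,r,\ell)$ satisfies
$$N(\theta^*,r^*)\ge\max_{|\theta-t|\le s}N(\theta,r^*)-\sqrt{n\ell}.$$
The smaller event $H(t,r,\ell,s)$ is defined in the same way without the term $\sqrt{n\ell}$.

For $\ell\le s$ both events are determined by the points in $A(t,r,s)$. By Lemma 1, $H(t,r,\ell,s)$ occurs whenever some $(\hat\theta_m,\hat r_m)$ lies in $B(t,r,\ell)$.

**Lemma 4.** *For $r\in R$, $|t|\le h$, $\ell\ge1/n$ and $0<s\le h$,*
$$\mathbb P(F(t,r,\ell,s))\le C(\ell/s)^p .$$

**Proof.** Fix $t,r,s$, write $F_\ell=F(t,r,\ell,s)$, and let
$$\kappa=\sup_{\ell\ge1/n}(s/\ell)^p\,\mathbb P(F_\ell)<\infty .$$
We show that $\kappa\le C+\kappa/2$. Only $\ell\le s$ needs attention.

*Step 1: Resampling a band.* Let $\rho\ge\ell$ and $V=D(A(t,r,\rho))/\sqrt{n\rho}$. By (4), $\mathbb P(V\ge u)\le Ce^{-cu}$. We claim that every event $E$ determined by the points in $A(t,r,\rho)$ satisfies
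$$\mathbb P(F_\ell\cap E)\le2\sum_{j\ge1}\mathbb P(E,\ j-1\le V<j)\;\mathbb P(F_{C_1j^2\rho}).\tag{7}$$

Replace the points in this band by an independent copy, obtaining $\Pi'$ and $V'$. Choose a constant $u_0$ with $\mathbb P(V'\le u_0)\ge1/2$. If $V<j$ and $V'\le u_0$, no slab count changes by more than $(j+u_0)\sqrt{n\rho}$. If moreover $\Pi$ satisfies $F_\ell$, then $\Pi'$ satisfies $F_{C_1j^2\rho}$, with $C_1=(3+2u_0)^2$. Since $V'$ is independent of $\Pi$, and $\Pi'$ is independent of the original points in the band, (7) follows.

From now on take $\rho=2\ell$. For a large constant integer $j_0$, (7) gives
$$\mathbb P(F_\ell,\ V\ge j_0)\le C\kappa(\ell/s)^p\sum_{j>j_0}j^{2p}e^{-cj}\le\tfrac12\kappa(\ell/s)^p.\tag{8}$$

*Step 2: Adding points.* Let $I=S(t,r-\ell)\setminus S(t,r-2\ell)$, so that $\mu(I)\ge cn\ell$. By (2), for $(\theta^*,r^*)\in B(t,r,\ell)$,
$$|\bar N(\theta^*,r^*)-\bar N(t,r^*)|\le Cnh\ell\le C\sqrt{n\ell}.$$
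Hence, with $\Delta=C\sqrt{n\ell}$ for a suitable constant, the event $F_\ell\cap\{V<j_0\}$ implies:

(i) for some $r^*\in[r-\ell,r+\ell]$, we have $N(t,r^*)\ge N(\theta,r^*)-\Delta$ whenever $|\theta-t|\le s$;

(ii) for all $r',r''\in[r-\ell,r+\ell]$, the difference $N(t,r')-N(t,r'')$ is within $\Delta$ of $\bar N(t,r')-\bar N(t,r'')$;

(iii) $\Pi(I)\le\mu(I)+\Delta$.

Add $k=\lceil C_2\sqrt{n\ell}\,\rceil$ independent points with law $\mu(\cdot\cap I)/\mu(I)$. They all lie in $S(t,r-\ell)$, so (ii) is preserved. An added point lies outside $S(\theta,r+\ell)$ if $|x^\top(\theta-t)|\ge3\ell$ and the signs of $x^\top(\theta-t)$ and $e-x^\top t$ differ.

For an added point, the pair $(x,e-x^\top t)$ has density bounded below with respect to the product of the law of $x$ and the uniform law on $\pm(r-2\ell,r-\ell]$. By (1), it therefore misses $S(\theta,r+\ell)$ with probability at least $c$ whenever $|\theta-t|\ge3\ell/c_0$. By (3), if $C_2$ is large, then with probability at least $1/2$ each of these slabs misses more than $2\Delta$ added points. In that case (i) becomes:

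(i′) for some $r^*\in[r-\ell,r+\ell]$, we have $N(t,r^*)>N(\theta,r^*)+\Delta$ whenever $3\ell/c_0\le|\theta-t|\le s$.

Let $E$ be the event that (i′) and (ii) hold. At a configuration with $j$ points in $I$, the law of the enlarged process has density $j(j-1)\cdots(j-k+1)/\mu(I)^k$ with respect to the Poisson law. For $j\le\mu(I)+\Delta+k$ this is at most $\exp\{k(\Delta+k)/\mu(I)\}\le C$. Therefore
$$\mathbb P(F_\ell,\ V<j_0)\le C\,\mathbb P(E).\tag{9}$$

*Step 3: Distant translates of $E$ are disjoint.* Suppose that $E^v$ and $E^{v'}$ occur, with half-widths $r^*$ and $r^{**}$ in (i′), and that $3\ell/c_0\le|v-v'|\le s$. Adding the two inequalities (i′) gives
$$[N(t+v,r^*)-N(t+v,r^{**})]-[N(t+v',r^*)-N(t+v',r^{**})]>2\Delta .$$
By (ii), both brackets are within $\Delta$ of the same number $\bar N(t,r^*)-\bar N(t,r^{**})$, a contradiction.

So $E^v$ occurs on a fraction at most $C(\ell/s)^p$ of the ball $|v|\le s/2$. As $E$ is determined by the points in $A(0,r,2h)$, Lemma 3 gives $\mathbb P(E)\le C(\ell/s)^p$. With (8) and (9), this proves $\kappa\le C+\kappa/2$. □

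In the next two lemmas, $|t|\le h$, $1/n\le\delta\le h$ and $\pi=(\delta/h)^p$.

**Lemma 5.** *If $r,r'\in R$ and $a=|r-r'|\ge\delta$, then*
$$\mathbb P\big(H(t,r,\delta,h)\cap H(t,r',\delta,h)\big)\le C\pi(\delta/a)^{3/2}+C\pi^2 .$$

**Proof.** Let $s=\min\{h,a/(3K+3)\}$. If $s<\delta$, then $a\le C\delta$ and Lemma 4 suffices. Otherwise the event is contained in $E=H(t,r,\delta,s)\cap H(t,r',\delta,s)$. These two events depend on disjoint bands, so $\mathbb P(E)\le C(\delta/s)^{2p}$. This settles the case $s=h$.

If $\delta\le s<h$, note that $E$ is determined by the points in $A(t,r,2a)$. Apply (7) to $F(t,r,\delta,h)\cap E$ with $\rho=2a$. By Hölder's inequality and Lemma 4, the resulting bound is at most
$$C\sum_{j\ge1}\mathbb P(E)^{7/8}e^{-cj}(j^2a/h)^p\le C(\delta/a)^{7p/4}(a/h)^p=C\pi(\delta/a)^{3p/4}.$$
Since $p\ge2$, the lemma follows. □

**Lemma 6.** *For $r\in R$ there is an event $E(r)\subset H(t,r,\delta,h)$, determined by the points in $A(t,r,2h\log n)$, with $\mathbb P(E(r))\ge c\pi$. In both models, $|\hat\theta_{m(r)}-t|\le\delta$ almost surely on $E(r)\cap\Omega(r,\frac12\log n)$.*

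**Proof.** Among the pairs $(\theta,r')\in B(t,r,Th)$ with $r'\le r$, keep those maximizing $N$, and among them those minimizing $r'$. Call them *winners*. They exist because $N$ is upper semicontinuous. Let $E_T$ be the event that every winner has $|\theta-t|\le\delta$. For $T\ge1$ it is contained in $H(t,r,\delta,h)$, since the centre of a winner maximizes $N(\cdot,r)$ over $|\theta-t|\le Th$. The translate $E_T^v$ is the same event with $t+v$ in place of $t$.

Choose a constant $M\ge3$ with $\mathbb P(\Omega(r,M-2))\ge1/2$. For $2M+2\le T\le2\log n$ and $|v|,|v'|\le Mh$, we observe two things.

- If $E_T^v$ and $E_T^{v'}$ both occur, the winners of each box belong to the other box. They are then winners of both, so $|v-v'|\le2\delta$.
- On $\Omega(r,T/2)$, the box at $t+v$ contains $(\hat\theta_{m(r)},\hat r_{m(r)})$, which is its only winner by Lemma 1. There $E_T^v$ occurs exactly when $|\hat\theta_{m(r)}-t-v|\le\delta$.

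Let also $T\le\log n$, and apply Lemma 3 with $a=Mh$. For the event $E_T$, the fraction $X$ equals $\pi/M^p$ on $\Omega(r,M-2)$. For the event $E_T\setminus E_{2T}$, it is always at most $C\pi$, and it vanishes on $\Omega(r,T/2)$. The Cauchy–Schwarz inequality and Lemma 2 give
$$\mathbb P(E_T)\ge c\pi\,\frac{\mathbb P(\Omega(r,M-2))^2}{\mathbb Ee^Y}\ge c\pi e^{-CT},\qquad \mathbb P(E_T\setminus E_{2T})\le C\pi e^{CT-cT^3}.$$
Choose a constant $T_0$ so large that the sum of the second bound over $T=T_0,2T_0,4T_0,\dots$ is at most half the first bound at $T_0$. Take $E(r)=E_{T}$, where $T$ is the term of this sequence in $[\log n,2\log n)$. □

We return to a sample of size $n$.

**Theorem 1.** *Assume* (A1) *and* (A2). *Let $W_n\subset[\alpha n,\beta n]$ consist of $k_n$ consecutive integers, where $k_n/(n^{2/3}\log n)\to\infty$. Put*
$$d_n(t)=\min_{m\in W_n}|\hat\theta_m-t|,\qquad \delta_n=n^{-1/3}\big(n^{2/3}/k_n\big)^{1/(p-1)}.$$
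*For every $\lambda>0$ and every nonrandom sequence with $|t_n-\theta_0|\le n^{-1/3}$,*
$$\limsup_n\mathbb P\big(d_n(t_n)\le\lambda\delta_n\big)\le C\lambda^{p-1},\qquad \limsup_n\mathbb P\big(d_n(t_n)>\lambda\delta_n\big)\le C\lambda^{-(p-1)}.$$
*In particular,*
$$\min_{\alpha n\le m\le\beta n}|\hat\theta_m-\theta_0|\asymp_P n^{-p/(3p-3)}.$$

**Proof.** Write $t=t_n$, $\delta=\lambda\delta_n$, $\pi=(\delta/h)^p$ and $w=k_n/n$. For large $n$ we have $1/n\le\delta\le h$, and $w\pi/\delta=\lambda^{p-1}$.

By (5) and Lemma 1, with probability tending to one all $\hat r_m$, $m\in W_n$, lie in a nonrandom subinterval of $R$ of length at most $Cw$. Take a grid of spacing $\delta$ in it. Then $d_n(t)\le\delta$ implies $H(t,r,\delta,h)$ for some grid point $r$. By Lemma 4 and (6), the union of these events has probability at most $Cw\pi/\delta$. This is the first inequality.

For the second, take a grid $r_1,\dots,r_J$ of spacing $\delta$, with $J\ge cw/\delta$, such that every $nG(r_j)$ lies in the middle third of the interval spanned by $W_n$. Let $Z=\sum_j1_{E(r_j)}$. In the Poisson model, $\mathbb EZ\ge cJ\pi$ by Lemma 6. Terms whose grid points are more than $Ch\log n$ apart are independent. Lemmas 4 and 5 therefore give
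$$\operatorname{Var}Z\le CJ\pi\Big(1+\sum_{i\ge1}i^{-3/2}\Big)+CJ\pi^2\,\frac{h\log n}{\delta}.$$
By Chebyshev's inequality,
$$\mathbb P(Z=0)\le\frac{C}{J\pi}+\frac{Ch\log n}{w}\le C\lambda^{-(p-1)}+o(1).$$
By (6), the same bound holds for the sample, with a larger constant. With probability tending to one, all the events $\Omega(r_j,\frac12\log n)$ occur, by Lemma 2, and all $m(r_j)$ belong to $W_n$, by (5). In that case $Z>0$ implies $d_n(t)\le\delta$. □

**Remark 1.** The exponent has a simple heuristic reading. The fits behave like a curve of length of order one, folded into a ball of radius $n^{-1/3}$. The $\delta$-neighbourhood of such a curve has volume of order $\delta^{p-1}$, and it fills the ball when $\delta^{p-1}\approx n^{-p/3}$.

## 4. Choice of the quantile

A *rule* is a random index $\hat m$, defined for each sample size. It may even use $\theta_0$ and $f$. It is *asymptotically linear* if
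$$\hat\theta_{\hat m}-\theta_0=\frac1n\sum_{i=1}^n\chi(x_i,e_i)+o_P(n^{-1/2})$$
for some $\chi$ with $\mathbb E\chi=0$ and $\mathbb E|\chi|^2<\infty$. When the Fisher information is finite, every regular efficient estimator has such an expansion (van der Vaart, 1998, Lemma 8.14).

**Theorem 2.** *Assume* (A1) *and* (A2), *and consider rules with $\alpha n\le\hat m\le\beta n$. Let $\tilde\theta$ be any estimator with $\tilde\theta-\theta_0=O_P(n^{-1/2})$, and let $\tilde m$ select the fit in this range nearest to $\tilde\theta$.*

(i) *If $p=2$, then $\hat\theta_{\tilde m}=\tilde\theta+o_P(n^{-1/2})$.*

(ii) *If $p=3$, then $\hat\theta_{\tilde m}-\theta_0=O_P(n^{-1/2})$, but no rule is asymptotically linear.*

(iii) *If $p\ge4$, then $|\hat\theta_{\tilde m}-\theta_0|\asymp_P n^{-p/(3p-3)}$. Every rule satisfies $n^{-p/(3p-3)}/|\hat\theta_{\hat m}-\theta_0|=O_P(1)$, so none is $\sqrt n$-consistent.*

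**Proof.** Apply Theorem 1 to all integers in $[\alpha n,\beta n]$. Every rule has $|\hat\theta_{\hat m}|\ge d_n(0)$, whereas $|\hat\theta_{\tilde m}|\le2|\tilde\theta|+d_n(0)$. This proves (iii) and the first part of (ii).

For (i) we use only that $\delta_n=o(n^{-1/2})$. Theorem 1 gives $\sqrt n\,d_n(u/\sqrt n)\to0$ in probability for each $u$. These functions of $u$ are 1-Lipschitz, so the convergence is uniform on bounded sets. As $\sqrt n\,\tilde\theta=O_P(1)$, we get $d_n(\tilde\theta)=o_P(n^{-1/2})$.

Now let $p=3$, and suppose that a rule is asymptotically linear. The Poisson process is a sample of an independent random size $n+O_P(\sqrt n)$. Hence, in the Poisson model,
$$\hat\theta_{\hat m}=\frac1n\int\chi\,d(\Pi-\mu)+o_P(n^{-1/2}),$$
and $\hat r_{\hat m}\in R$ with probability tending to one. Define
$$t_r=\frac1n\int_{A(0,r,2h)^c}\chi\,d(\Pi-\mu).$$
Each coordinate of $\{\chi1_{|e|\le z}:z\ge0\}$ is a VC-subgraph class with square-integrable envelope. So the process $z\mapsto n^{-1/2}\int_{|e|\le z}\chi\,d(\Pi-\mu)$ is asymptotically uniformly equicontinuous (van der Vaart and Wellner, 1996, Chapters 2.6 and 3.5). Consequently $\sup_r|t_r-\hat\theta_{\hat m}|=o_P(n^{-1/2})$.

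Fix $\lambda>0$ and take a grid of spacing $\delta=\lambda n^{-1/2}$ in $R$. With probability tending to one, there is a grid point $r$ for which $|t_r|\le h$ and $H(t_r,r,\delta,h)$ occurs. But $t_r$ is independent of the points in $A(0,r,2h)$, which determine $H(t,r,\delta,h)$ for every $|t|\le h$. Conditioning on $t_r$ and using Lemma 4, we bound the same probability by
$$C\delta^{-1}(\delta/h)^3=C\lambda^2 .$$
For small $\lambda$ this is a contradiction. □

For lines, robustness comes from the range of quantiles, so the criterion used for selection need not be robust itself.

**Corollary 1.** *Assume* (A1), (A2), *$p=2$ and $\mathbb Ee^2<\infty$. Let $k_n/n^{5/6}\to\infty$ and $k_n/n\to0$. Among the fits with $\lfloor n/2\rfloor<m\le\lfloor n/2\rfloor+k_n$, choose the one with the least residual sum of squares. It differs from the least squares estimator by $o_P(n^{-1/2})$, and so is fully efficient under normal errors. For large $n$, it almost surely stays bounded when up to $n/2-k_n$ observations are replaced arbitrarily.*

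**Proof.** Here $\delta_n=n^{1/3}/k_n=o(n^{-1/2})$, so the proof of Theorem 2(i) applies to the least squares estimator $\tilde\theta$. The chosen fit is nearest to $\tilde\theta$ in the norm defined by $n^{-1}\sum x_ix_i^\top$, and this matrix has a positive definite limit.

After the replacement, at least $m$ original observations remain, for every $m$ in the range. So $\hat r_m$ is at most the largest original $|y_i|$. Each optimal slab also contains at least two original observations. Their regressors are linearly independent, which bounds $\hat\theta_m$. □

**Remark 2.** The exponent $5/6$ is sharp. If $k_n=o(n^{5/6})$, then Theorem 1, applied to a larger range if necessary, shows that no choice from this range is $\sqrt n$-consistent.

A rule could also let $\hat m/n$ tend to 1 when the sample shows no outliers. For normal errors this does not help. By scale equivariance we may take them standard, with density $\varphi$. Put $b(r)=n(1-G(r))$. The usual bounds on Mills' ratio read
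$$r\le-b'(r)/b(r)\le r+1\qquad(r\ge0).\tag{10}$$

**Lemma 7.** *For standard normal errors, $r\ge1$ and $0<\eta\le1$, in both models,*
$$\mathbb P\big(\hat r_m\ge r\text{ and }|\hat\theta_m|\le\eta/r\text{ for some }m>p\big)\le C\eta\,b(r)^2 .$$

**Proof.** By Lemma 1, such a slab has two points on its boundary. Their absolute errors are at least $r-K/r$ and differ by at most $2K\eta/r$. The expected number of such pairs is at most $Cb(r)\,n\varphi(r)\,\eta/r$, which is at most $C\eta b(r)^2$ by (10). □

**Theorem 3.** *Assume* (A1) *and centred normal errors. The assertions about all rules in Theorem* 2(ii) *and* (iii) *remain true for rules with $\alpha n\le\hat m\le n$.*

**Proof.** Let $p\ge3$ and $\delta=\lambda n^{-p/(3p-3)}$. Define $\bar r$ by $b(\bar r)=\log^2n$, so that $\bar r^{\,2}\le2\log n$. By Lemma 7, with probability tending to one no fit has $\hat r_m\ge\bar r$ and $|\hat\theta_m|\le2h$. Half-widths between $G^{-1}(\alpha/2)$ and 1 are handled as before. It remains to treat $1\le r\le\bar r$.

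Put $\nu_r=n\varphi(r)/r$ and $s_r=\nu_r^{-1/3}/r=(nr^2\varphi(r))^{-1/3}$. Then $\nu_r\ge\frac12\log^2n$ by (10), and $h\le s_r=o(1)$ uniformly. Keep the points with $\big||e|-r\big|\le1/(2r)$ and, preserving signs, change variables by
$$|e|\mapsto1+r(|e|-r),\qquad\theta\mapsto r\theta,\qquad r'\mapsto1+r(r'-r).$$
Differences of counts over $B(0,r,2s_r)$ are unchanged. In the Poisson model, the new errors have intensity $\nu_r\exp\{-a-a^2/(2r^2)\}$, where $a=|e|-1\in[-\frac12,\frac12]$.

Of $f$, the proofs of Lemmas 3 and 4 use only that it is even and bounded, and that $\log f$ and its first two derivatives are bounded near the half-width considered. They therefore apply uniformly to the new process, with $\nu_r$ in place of $n$. Writing $\ell_r=\max\{\delta,1/(r\nu_r)\}\le s_r$, we obtain
$$\mathbb P(H(t,r,\ell_r,s_r))\le C(\ell_r/s_r)^p\qquad(|t|\le h).$$

Cover $[1,\bar r]$ by a grid whose step at $r$ is $\ell_r$. Since $\ell_r\le1/r$, both $\ell_r$ and $s_r$ vary by bounded factors over a step. The sum of these probabilities over the grid is thus at most
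$$C\delta^{p-1}n^{p/3}\int_1^\infty(r^2\varphi(r))^{p/3}dr+C\int_1^{\bar r+1/\bar r}r\,\nu_r^{1-2p/3}dr\le C\lambda^{p-1}+\frac C{\log n}.$$
Taking $t=0$ and using (6) proves the assertion in (iii). For (ii), repeat the proof of Theorem 2 on this grid, with $A(0,r,2s_r)$ in the definition of $t_r$. □

## 5. The minimum scale rule

Let $q_m=\Phi^{-1}((n+m)/(2n))$, where $\Phi$ is the standard normal distribution function. The rule of Carrizosa and Plastria (1995, Section 4) takes the index $m^*$ that minimizes $\hat r_m/q_m$ over $n/2\le m<n$. It was proposed for lines, but makes sense for every $p$.

**Theorem 4.** *Assume* (A1) *and centred normal errors. Then*
$$n-m^*=O_P(1)\qquad\text{and}\qquad|\hat\theta_{m^*}-\theta_0|\asymp_P(\log n)^{-1/2}.$$

**Proof.** Take the errors standard, so that $b(q_m)=n-m$ and $q_m^2\le2\log n$. Let $z_1>z_2>\cdots$ be the absolute errors in decreasing order. The variables $b(z_1),b(z_2),\dots$ converge jointly in law to the arrival times $\Gamma_1,\Gamma_2,\dots$ of a unit Poisson process. Fix $\varepsilon>0$.

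*Step 1: Some extreme quantile has a small scale.* The sequence $\Gamma_{k+1}-k$ is a random walk with centred increments, so it is almost surely positive for some $k\ge1$. Hence there are $k_1$ and $\eta'>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, we have $b(z_{k+1})\ge(1+\eta')k$ for some $1\le k\le k_1$. Since $\hat r_{n-k}\le z_{k+1}$ and $b(q_{n-k})=k$, (10) then gives
$$\min_m\hat r_m/q_m\le1-\eta/\log n\tag{11}$$
for some $\eta=\eta(\varepsilon)>0$.

*Step 2: The other quantiles do not.* We claim that, for a large constant $b_0$ and with probability at least $1-\varepsilon$,
$$n-N(\theta,r)\ge b(r)-b(r)^{2/3}\quad\text{for all }\theta\text{ and all }r\text{ with }b(r)\ge b_0.\tag{12}$$
For $b(r)>n^{4/5}$ this follows from (5). Otherwise $r^2\ge c\log n$. The set
$$U(\theta,r)=\{(x,e):e\,x^\top\theta<0\}\setminus S(\theta,r)$$
grows when $\theta$ is multiplied by a factor larger than one. If $|\theta|=L/r$ for a large constant $L$, then (1) and (10) give
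$$\mu(U(\theta,r))\ge\tfrac12c_0\,b(r-c_0L/r)\ge b(r).$$

Thus the complement of every slab $S(\theta,r)$ contains a member of $\mathcal S$ that has measure at least $b(r)$ and on which $|e|>r-KL/r$. We take the complement itself if $|\theta|\le L/r$, and $U(L\theta/(r|\theta|),r)$ otherwise. By (10), for $2^j\le b(r)<2^{j+1}$ all these sets lie in one set $A_j$ with $\mu(A_j)\le C2^j$. By (4),
$$\mathbb P\big(D(A_j)>2^{2j/3}\big)\le C\exp(-c2^{j/3}).$$
Summing over $2^{j+1}>b_0$ proves (12).

Suppose that (12) holds, $m\ge n/2$ and $b=b(\hat r_m)\ge b_0$. Then $b(q_m)\ge b(1-b^{-1/3})$, and (10) gives
$$\hat r_m/q_m\ge1-2b^{-1/3}/\hat r_m^2 .$$
By (5) we may assume $\hat r_m\ge1/2$ for all such $m$. Moreover, either $b>n^{4/5}$ or $\hat r_m^2\ge c\log n$. So the right side is at least $1-Cb_0^{-1/3}/\log n$ for large $n$. For large $b_0$ this exceeds the bound in (11). We conclude that $b(\hat r_{m^*})=O_P(1)$.

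*Step 3: The selected fit.* Define $r_0$ by $b(r_0)=b_0$, so that $r_0\sim\sqrt{2\log n}$. For large $b_0$, we have $\hat r_{m^*}\ge r_0$ with probability close to one. In that case $n-m^*\le n-N(0,r_0)$, a variable with mean $b_0$. Hence $n-m^*=O_P(1)$. Lemma 7 with $r=r_0$ gives the lower bound on $|\hat\theta_{m^*}|$.

For the upper bound, take the $k$ points with the largest absolute errors. Their vectors $x_i'=\operatorname{sign}(e_i)x_i$ are i.i.d. and symmetric. By (1) and (3), for large fixed $k$ the following holds with probability close to one: for every $\theta$, at least $c_0k/4$ of them satisfy $x_i'^\top\theta\le-c_0|\theta|$, and also $c_0k/4>n-m^*$.

Take $\theta=\hat\theta_{m^*}$. One of these points lies in the selected slab, and its absolute residual is at least $z_k+c_0|\hat\theta_{m^*}|$. Since $\hat r_{m^*}\le z_1$, (10) gives
$$c_0|\hat\theta_{m^*}|\le z_1-z_k=O_P\big((\log n)^{-1/2}\big).\qquad\square$$

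## 6. Concluding remarks and extensions

Under (A1) and (A2), selecting a quantile can improve the cube root rate in every fixed dimension. The best fit has error of order $n^{-2/3}$, $n^{-1/2}$, $n^{-4/9}$ and $n^{-5/12}$ for $p=2,3,4,5$. The first of these rates is that of an oracle; the others are attained by data-driven rules.

Lines, the case for which Carrizosa and Plastria designed their algorithm, are the only case with $p\ge2$ in which selection can give a regular efficient estimator. Their minimum scale rule converges only logarithmically under normal errors. Corollary 1 gives an efficient rule that uses the same list of lines.

The rates are asymptotic and concern the uncontaminated model; robustness enters only through the breakdown statement of Corollary 1. Boundedness of the regressors is used to make distant bands disjoint, and we have not removed it. Theorem 1 also suggests that $\mathbb P(d_n(\theta_0)>\lambda\delta_n)$ converges to $\exp(-c\lambda^{p-1})$ for a fixed range of quantiles. We leave this as a conjecture.
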